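# One Bit of Behavior Determines a Reversible Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioral similarity methods assume that states which generate the same actions are the same state underneath. In stochastic environments this can fail, and the policy similarity metric (PSM) then requires nested optimal transport over an unknown model. We prove the assumption for reversible diffusions, which include the optimally controlled systems of path-integral control with gradient passive dynamics. Unless the policy has an accidental geometric symmetry, two states are at PSM distance zero exactly when their action sequences have the same law. For a generic policy on a compact manifold, the law of one bit per time step determines the dimension, the manifold, the noise, the drift and the policy. With additive noise and a generic potential, this holds within the additive-noise class for every policy meeting a mild condition, even one that reads a single coordinate. Counterexamples show that neither reversibility nor the condition on symmetry can be dropped.

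## 1 Introduction

An agent that generalizes must recognize when two different observations describe the same situation. Agarwal et al. (2021) proposed to decide this from behavior, by aligning states whose present and future actions agree. Environments with the same mechanics produce the same behavior. Representation learning relies on the converse, which Mazoure et al. (2021) singled out as a conjecture.

The converse looks implausible once there is noise. For example, consider a particle diffusing in an unknown landscape of unknown dimension. Once per second we learn whether its first coordinate is positive. These bits never locate the particle, and they seem to say little about its other coordinates.

Noise also makes PSM hard to use. With deterministic dynamics and policies, it is computed from two action sequences. Otherwise it compares whole trees of possible futures, and Agarwal et al. left its approximation in stochastic environments as a research direction.

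We answer both questions for reversible diffusions. Specifically, the law of the actions always determines the state up to geometric symmetries of the policy (Theorem 1). If the dynamics respect those symmetries, it determines the PSM class. If there are none, it determines the entire environment (Theorem 2). On compact spaces, PSM is then equivalent to a distance between predictions of finitely many actions (Corollary 1). Finally, in the example above, the bits determine a generic landscape completely (Theorem 3).

## 2 Preliminaries

A **reversible environment** $\mathcal M_{\mathcal X}$ consists of three objects:

- a connected, complete Riemannian manifold $\mathcal X$ without boundary;
- a smooth potential $V$ for which $\mu=e^{-V}\mathrm{vol}$ is a probability measure;
- a policy $\pi(\cdot\mid x)$ over a Polish action space, weakly continuous on an open set $\mathcal X^\circ$ of full measure.

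The last condition allows deterministic discrete actions. The closed-loop state $X_t$ is the diffusion with generator
$$L=\Delta-\nabla V\cdot\nabla .$$
The metric thus encodes the noise covariance, which may depend on the state.

At integer times we record actions $a_n\sim\pi(\cdot\mid X_n)$, independently given the path. Any other fixed interval reduces to this one by rescaling the metric. The **behavior** $B_x$ is the law of $(a_0,a_1,\dots)$ given $X_0=x$. The **stationary behavior** is its law when $X_0\sim\mu$.

Optimality often produces reversibility. With drift $-\nabla U+a$ and running cost $q(x)+|a|^2/2$, the optimal control is $-\nabla J$, where $J$ is the value function (Kappen, 2005). If $J$ is smooth and $e^{-U-J}$ is integrable, the closed loop has the form above. The recorded action may be this control, or any noisy or quantized reading of it.

Given two environments, let $\mathcal S=\mathcal X\sqcup\mathcal Y$ and $\mathcal S^\circ=\mathcal X^\circ\sqcup\mathcal Y^\circ$. The two components are at infinite distance from each other. Write $P_t=e^{tL}$ and $P=P_1$. For $\gamma\in(0,1)$, the **PSM** is the bounded continuous pseudometric on $\mathcal S^\circ$ satisfying
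$$d^*(x,y)=\mathrm{Dist}\big(\pi(x),\pi(y)\big)+\gamma\,\mathcal W_1(d^*)\big(P(\cdot\mid x),P(\cdot\mid y)\big).\tag{1}$$
Here Dist is a bounded metric for weak convergence. For finitely many actions we take total variation (TV).

Neither $B_x$ nor $d^*$ changes if the state is observed through an injective map, together with distractors that affect neither its motion nor the actions. Such distractors need not be reversible.

## 3 Behavior Determines the Environment

We first define the relevant notion of symmetry. It involves the metric and the policy, but not the drift. A **matching** is a symmetric relation on states such that:

- **(M1)** matched states of $\mathcal S^\circ$ have the same action distribution;
- **(M2)** if $x$ is matched to $y$, then every $x'$ in the component of $x$ is matched to some $y'$ with $\operatorname{dist}(y,y')\le\operatorname{dist}(x,x')$.

For instance, any group of isometries that preserves the policy gives a matching.

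**Theorem 1** [Behavior determines geometry]. *For any two reversible environments, there is a matching on $\mathcal S$ that relates all pairs of states with the same behavior.*

Call $\mathcal M_{\mathcal X}$ **asymmetric** if no matching on $\mathcal X$ relates two distinct states. Say that it has **no accidental symmetry** if all states of $\mathcal X^\circ$ related by a matching on $\mathcal X$ are at PSM distance zero. The second condition is weaker, since it permits symmetries that the dynamics respect.

**Theorem 2** [Identifiability]. *Suppose that $\mathcal M_{\mathcal X}$ has no accidental symmetry. Let $\mathcal M_{\mathcal Y}$ be any reversible environment, of any dimension.*

*(a) For $x\in\mathcal X^\circ$ and $y\in\mathcal Y^\circ$,*
$$B_x=B_y\iff d^*(x,y)=0 .$$
*Such a pair exists if and only if the stationary behaviors agree. In that case almost every state of either environment belongs to such a pair.*

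*(b) Suppose that $\mathcal M_{\mathcal X}$ is asymmetric and the stationary behaviors agree. Then there is a surjective Riemannian submersion $\phi:\mathcal Y\to\mathcal X$ with $\pi_{\mathcal Y}=\pi_{\mathcal X}\circ\phi$ almost everywhere. From every $y$, the process $\phi(Y_t)$ has the law of $X_t$ started at $\phi(y)$. If $\mathcal M_{\mathcal Y}$ is also asymmetric, then $\phi$ is an isometry and $V_{\mathcal Y}=V_{\mathcal X}\circ\phi$.*

In (b), every reversible environment that reproduces the action statistics is the original environment with irrelevant variables added. Asymmetry is typical, even with two actions.

**Proposition 1.** *Whatever the potential, the environment is asymmetric for:*

*(a) an open dense set of smooth policies $\pi(1\mid\cdot):\mathcal X\to(0,1)$ on any compact $\mathcal X$;*

*(b) the deterministic policies $\mathbf 1_E$, for a dense $G_\delta$ set, in the $C^\infty$ topology, of bounded smooth regions $E\subset\mathbb R^r$, $r\ge2$.*

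The proofs are in Appendix A. Their starting point is that probabilities of action sequences span a space invariant under $P$ and under multiplication by the policy. Reversibility makes this space invariant under the wave equation as well. Waves leaving a decision region fill exactly its metric neighborhoods, so distances to that region can be recovered. Repeating the argument recovers the state.

## 4 Learning Behavioral Embeddings

Suppose there are finitely many actions. Let $z_n(x)$ be the vector of probabilities of $(a_0,\dots,a_n)$ given $X_0=x$.

**Corollary 1.** *Let $\mathcal M_{\mathcal X}$ be compact and asymmetric. There are $n$ and $C$, depending only on $\mathcal M_{\mathcal X}$ and $\gamma$, with the following property. For every reversible $\mathcal M_{\mathcal Y}$ with the same stationary behavior and all $x,y\in\mathcal S^\circ$,*
$$\gamma^n\,\mathrm{TV}\big(z_n(x),z_n(y)\big)\le d^*(x,y)\le C\,\mathrm{TV}\big(z_n(x),z_n(y)\big).$$

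The embedding $z_n$ minimizes squared loss for predicting the one-hot encoding of $(a_0,\dots,a_n)$. It can therefore be fitted by regression on ordinary rollouts, without resets, a transition model or optimal transport. A predictor with excess risk $\varepsilon$ has root-mean-square embedding error $\sqrt\varepsilon$.

## 5 Hidden Coordinates: A Case Study

Call an environment **flat** if its state space is Euclidean. After whitening, this is the case of additive noise. A policy that reads only some coordinates has many symmetries, and they are accidental when the other coordinates influence the dynamics. Here the potential must break the symmetry. Put
$$W=\tfrac14|\nabla V|^2-\tfrac12\Delta V ,$$
and consider two conditions.

- **(H1)** The profiles $t\mapsto W(x+t\theta)-W(x)$, $t\ge0$, are distinct for distinct pairs $(x,\theta)$ with $|\theta|=1$.
- **(H2)** For some bounded continuous $g$, the function $x\mapsto\int g\,d\pi(\cdot\mid x)$ is positive somewhere in $\mathcal X^\circ$ and nonpositive on arbitrarily large balls.

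Condition (H1) holds for generic smooth $V$ (Appendix B). Condition (H2) excludes constant and periodic policies. It holds for a linear threshold and for a bounded decision region. It also holds for any deterministic discrete policy with finitely many polyhedral cells that is not almost everywhere constant, such as the greedy policy of a ReLU network.

**Theorem 3** [Identifiability of hidden coordinates]. *Let $\mathcal M_{\mathcal X}$ be flat and satisfy (H1) and (H2). Then distinct states of $\mathcal X$ have distinct behaviors, and the conclusion of Theorem 2(a) holds for every flat $\mathcal M_{\mathcal Y}$. If the stationary behaviors agree, then after a rigid motion $\mathcal Y=\mathcal X\times\mathbb R^l$ for some $l\ge0$, with*
$$V_{\mathcal Y}(x,\eta)=V_{\mathcal X}(x)+V'(\eta),\qquad \pi_{\mathcal Y}(x,\eta)=\pi_{\mathcal X}(x)\ \text{ a.e.}$$

## 6 Additional Examples

### 6.1 An accidental symmetry

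Take Brownian motion on $S^3$, with polar angle $\vartheta$ and $\pi(1\mid x)=(1+\cos5\vartheta)/2$. On functions of $\vartheta$, extended evenly to the circle,
$$Pf=(\sin\vartheta)^{-1}e^{1+\partial_\vartheta^2}(f\sin\vartheta).$$
The policy and the operator $e^{1+\partial_\vartheta^2}$ commute with reflection and with rotation by $2\pi/5$. Hence the probability of any finite action sequence is $\operatorname{Im}(e^{i\vartheta}G(\vartheta))/\sin\vartheta$, where $G$ is $2\pi/5$-periodic and $G(0)$ is real. So the states with $\vartheta=2\pi/5$ and $\vartheta=4\pi/5$ have the same behavior.

Their PSM distance is nevertheless positive. Bounded functions that are constant on PSM classes form a $P$-invariant algebra. The eigenfunctions $U_j=\sin((j+1)\vartheta)/\sin\vartheta$ have distinct eigenvalues. The algebra contains $2\cos5\vartheta=U_5-U_3$, and hence $U_3$. It then contains $U_3^2=U_0+U_2+U_4+U_6$, and hence $U_2$, which separates the two states.

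### 6.2 An irreversible environment

Let $dX=-X\,dt+\sqrt2\,dB$, with action $a=X$. This environment is asymmetric. Adjoin $dZ=(X-Z)\,dt+\sqrt2\,dB'$, with $B'$ independent of $B$, and reverse the stationary pair $(X,Z)$ in time. The resulting diffusion has the same stationary behavior.

If some pair of states were at PSM distance zero, then almost every $(x,z)$ would be at distance zero from $x$. In forward time this gives $\mathbb E[X_0\mid X_1,Z_1]=X_1/e$, and so $\operatorname{Cov}(X_0,Z_1)=1/(2e)$. However, $\operatorname{Cov}(X_0,Z_t)=(\tfrac12+t)e^{-t}$.

## 7 Related Work

PSM descends from probabilistic bisimulation and its metrics (Larsen & Skou, 1991; Ferns et al., 2004; Castro, 2020). Bisimilarity implies equality of output laws, and Bian & Abate (2017) give an approximate version of this implication. The converse fails in general. Pola et al. (2016) compare the two notions for linear systems, and Chen et al. (2019) develop bisimulation for diffusions. Theorems 2 and 3 establish the converse for broad classes of nonlinear diffusions.

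Identifying a Markov process from a function of it goes back to Blackwell & Koopmans (1957). Finite chains observed through a deterministic bit typically have a continuum of equivalent models (Kienker, 1989). Takens (1981) treats deterministic dynamics with real-valued observations. Identifiability results in representation learning usually assume injective observations (e.g., Ahuja et al., 2021). Scenery reconstruction recovers a coloring from a known walk on a known space (Benjamini & Kesten, 1996; Gross, 2022). Here the space, the walk and the coloring are all unknown.

The closest technique is the boundary control method (Belishev & Kurylev, 1992; Katchalov et al., 2001). The description of reachable waves in Lemma 2 comes from it, as does the use of algebras generated by distance functions (Belishev & Demchenko, 2014). That method starts from spatially resolved measurements on a known set. The new step is to iterate it inside the space generated by one unresolved observable. Lemma 7 adapts the soul construction of Cheeger & Gromoll (1972), which Boltner (2007) applied to equidistant foliations. Lemma 6 is a high-velocity limit in the spirit of Enss & Weder (1995). Section 6.2 is an instance of the Markov functions of Rogers & Pitman (1981).

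## 8 Conclusion

In generic reversible environments, the law of the actions determines both the state and the environment, and states with the same behavior are at PSM distance zero. The results do not cover irreversible closed loops, including those in which a randomly sampled action is held and changes the drift. They also give no explicit bounds on $n$ and $C$ in Corollary 1.

# Appendix

## A Proofs

We use the following standard facts on each component.

- **Heat kernel** (Grigor'yan, 2009). The operator $L$ is essentially self-adjoint on $C_c^\infty\subset L^2(\mu)$. The semigroup has a smooth symmetric kernel with $p_t(x,\cdot)\in L^2$, and $P_t1=1$. For $f\in L^2$, $P_tf(x)\to\mu(f)$ as $t\to\infty$. For bounded continuous $f$, $P_tf(x)\to f(x)$ as $t\to0$.
- **Finite speed.** If $f$ vanishes on $O_\tau=\{\operatorname{dist}(\cdot,O)<\tau\}$, then $\cos(t\sqrt{-L})f$ vanishes on $O$ for $|t|<\tau$.
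- **Unique continuation** (Tataru, 1995; Katchalov et al., 2001). Let $O$ be open. A smooth solution of $\partial_t^2u=Lu$ that vanishes on $(-\tau,\tau)\times O$ vanishes wherever $\operatorname{dist}(x,O)+|t|<\tau$.

We work in $L^2(\mathcal S)=L^2(\mu_{\mathcal X})\oplus L^2(\mu_{\mathcal Y})$, with the following notation.

- For real bounded continuous $g$, put $m_g(x)=\int g\,d\pi(\cdot\mid x)$.
- A **word** is a function $w=m_{g_0}Pm_{g_1}\cdots Pm_{g_n}$, so that $w(x)=\mathbb E_x\prod_i g_i(a_i)$.
- $\mathcal H$ is the closed span of the words, and $Q$ is the orthogonal projection onto it.
- $\mathcal G$ is the set of $f\in L^\infty$ whose multiplication operator commutes with $Q$. The set $\mathcal C$ consists of its continuous real members.
- $x\,R\,y$ means that $f(x)=f(y)$ for all $f\in\mathcal C$. A function or set is **invariant** if it respects $R$.

The set $\mathcal G$ is a unital $*$-algebra closed under bounded pointwise limits. It therefore contains every bounded Borel function of countably many of its members. Since $1\in\mathcal H$, we have $\mathcal G\subset\mathcal H$.

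By second countability, countably many functions $F=(f_1,f_2,\dots)$ from $\mathcal C$ already define $R$. On an open set, a continuous invariant function is a Borel function of $F$, because it factors continuously on each compact subset. In particular, $\mathcal C$ is exactly the set of bounded continuous invariant real functions.

We also need two consequences of (1).

- **(P1)** If $d^*(x,y)=0$, then all words agree at $x$ and $y$. This follows by induction, because an optimal coupling is supported on $\{d^*=0\}$.
- **(P2)** Suppose that every pair in a relation has equal action distributions and a coupling of next states supported on the relation. Then $d^*$ vanishes on it. Indeed, its supremum $s$ there satisfies $s\le\gamma s$.

**Lemma 1.** *$Q$ commutes with all bounded Borel functions of $L$, and $m_g\in\mathcal G$.*

*Proof.* Taking $g_0=1$ gives $P\mathcal H\subset\mathcal H$. As $P$ is self-adjoint, it commutes with $Q$. As it is also injective, functions of $L$ are functions of $P$, and $P\mathcal H$ is dense in $\mathcal H$. Now $m_gP\mathcal H\subset\mathcal H$ implies $m_g\mathcal H\subset\mathcal H$. Multiplication by $m_g$ is self-adjoint, so it commutes with $Q$. ∎

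**Lemma 2.** *If $O$ is open and $\mathbf 1_O\in\mathcal G$, then $\operatorname{dist}(\cdot,O)$ is invariant.*

*Proof.* Let
$$\mathcal N=\{f\in L^2:\ \mathbf 1_O\cos(t\sqrt{-L})f=0\text{ for all }|t|<\tau\}.$$
By finite speed, $\mathcal N$ contains every $f$ that vanishes on $O_\tau$.

Conversely, let $f\in\mathcal N$. Mollify $\cos(t\sqrt{-L})f$ in time at scale $\varepsilon$. The result is a smooth solution vanishing on $(-\tau+\varepsilon,\tau-\varepsilon)\times O$. By unique continuation, it vanishes on $O_{\tau-\varepsilon}$ at time zero. Letting $\varepsilon\to0$ shows that $f$ vanishes on $O_\tau$.

Thus the projection onto $\mathcal N$ is multiplication by $1-\mathbf 1_{O_\tau}$. By Lemma 1 and the hypothesis, $Q\mathcal N\subset\mathcal N$, so $\mathbf 1_{O_\tau}\in\mathcal G$. Integrating over $\tau$ gives $\min(\operatorname{dist}(\cdot,O),T)\in\mathcal C$ for every $T$. ∎

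**Lemma 3.** *$R$ is a matching.*

*Proof.* Suppose that $x,y\in\mathcal S^\circ$ and $m_g(x)>c>m_g(y)$. The open set $O=\{m_g>c\}\cap\mathcal S^\circ$ contains $x$ and has positive distance from $y$. By Lemma 2, $x$ and $y$ are unrelated. This proves (M1).

Now let $x\,R\,y$, and fix $x'$ in the component of $x$. Set
$$O^j=\{z:|f_i(z)-f_i(x')|<1/j\text{ for }i\le j\}.$$
Lemma 2 gives $\operatorname{dist}(y,O^j)=\operatorname{dist}(x,O^j)\le\operatorname{dist}(x,x')$. Closed balls are compact, so almost nearest points of $O^j$ to $y$ have a limit point $y'$. It satisfies $F(y')=F(x')$ and the bound in (M2). ∎

**Proof of Theorem 1.** Suppose that $B_x=B_y$, and put $k_t=p_t(x,\cdot)-p_t(y,\cdot)$. Since $Pw(x)=Pw(y)$ for all words, $Qk_1=0$. For $t<1$, we have $P_{1-t}Qk_t=Qk_1=0$, so $Qk_t=0$ by injectivity. For $t>1$, we have $Qk_t=P_{t-1}Qk_1=0$. Hence
$$P_tf(x)=P_tf(y)\qquad(f\in\mathcal H,\ t>0).\tag{2}$$
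Taking $f\in\mathcal C$ and $t\to0$ gives $x\,R\,y$. Lemma 3 completes the proof. ∎

**Lemma 4.** *Suppose that the stationary behaviors agree.*

*(i) $F$ has the same law under $\mu_{\mathcal X}$ and $\mu_{\mathcal Y}$, and every $R$-class meets both components.*

*(ii) Suppose also that $R$-related states of $\mathcal X^\circ$ are at PSM distance zero. Then, for any $x\,R\,y$ in $\mathcal S$ and $t>0$, the image of the time-$t$ state under $F$ has the same law from $x$ and from $y$. Moreover, $d^*$ vanishes on all $R$-related pairs in $\mathcal S^\circ$.*

*Proof.* The hypothesis says that $J=\mathbf 1_{\mathcal X}-\mathbf 1_{\mathcal Y}$ is orthogonal to $\mathcal H$. Bounded Borel functions of $F$ lie in $\mathcal H$, so the two laws of $F$ agree. The $\sigma$-compact sets $F(\mathcal X)$ and $F(\mathcal Y)$ have full measure and therefore intersect. Property (M2) gives the rest of (i).

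Both $P$ and $m_g$ preserve $\mathcal H^\perp$ and commute with multiplication by $J$. Thus $Jw\perp\mathcal H$ for every word. It follows that $\langle Jf,f\rangle=0$ on $\mathcal H$, that is,
$$\|f\|_{L^2(\mathcal X)}=\|f\|_{L^2(\mathcal Y)}\qquad(f\in\mathcal H).\tag{3}$$
Under the hypothesis of (ii), (P1) shows that each word is invariant on $\mathcal X^\circ$. So $w=\beta(F)$ there, for a bounded Borel $\beta$. Applying (3) to $w-\beta(F)$ extends this identity almost everywhere to $\mathcal Y$. Therefore $\mathcal H=L^2(\sigma(F))$.

For any bounded Borel $\beta$, the function $P_t[\beta(F)]$ is bounded, continuous and in $\mathcal H$. It is thus almost everywhere a function of $F$, so it belongs to $\mathcal C$ and is invariant everywhere. This proves equality of the laws. Next states from $x$ and $y$ can consequently be coupled to have equal $F$. Apply (M1) and (P2). ∎

**Proof of Theorem 2.** (a) If $d^*(x,y)=0$, then $B_x=B_y$ by (P1).

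Conversely, suppose that $B_x=B_y$. Letting $t\to\infty$ in (2) shows that the stationary behaviors agree. The restriction of $R$ to $\mathcal X$ is a matching, so Lemma 4(ii) applies. Since $x\,R\,y$, we get $d^*(x,y)=0$.

Whenever the stationary behaviors agree, $F(\mathcal X^\circ)\cap F(\mathcal Y^\circ)$ has full measure. This gives the remaining claims.

(b) Here $R$ is the identity on $\mathcal X$. Define $\phi(y)$ as the unique state of $\mathcal X$ related to $y$. By (M2), $\phi$ maps each closed ball onto the closed ball of the same radius.

Since $F$ is injective on $\mathcal X$, Lemma 4 gives $\phi_*\mu_{\mathcal Y}=\mu_{\mathcal X}$ and, for bounded Borel $f$,
$$P_t(f\circ\phi)=(P_tf)\circ\phi.\tag{4}$$
This proves the claim about processes. Property (M1) gives the claim about policies.

Near any point of $\mathcal X$, suitable functions $P_tf$ with $f\in C_c^\infty$ and small $t$ form coordinates. Their pullbacks are smooth by (4), so $\phi$ is smooth. Its action on balls makes it a Riemannian submersion. If $\mathcal M_{\mathcal Y}$ is asymmetric, then $\phi$ is injective. It is then an isometry preserving $\mu$, and hence preserving $V$. ∎

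**Proof of Corollary 1.** Write $D_n(x,y)=\mathrm{TV}(z_n(x),z_n(y))$. Coupling gives
$$D_n(x,y)\le\mathrm{TV}(\pi(x),\pi(y))+\mathcal W_1(D_{n-1})\big(P(\cdot\mid x),P(\cdot\mid y)\big).$$
By induction, $D_n\le\gamma^{-n}d^*$.

The proof of Lemma 4 shows that words span a dense subspace of $L^2(\mathcal X)$. By compactness, $P:L^2\to C^1$ is continuous. Its range is dense because it contains all eigenfunctions. We can therefore approximate a smooth Euclidean embedding of $\mathcal X$ in $C^1$ using finitely many functions $Pw$.

Embeddings of a compact manifold are $C^1$-open and bi-Lipschitz. Extend $\phi$ by the identity on $\mathcal X$. By (4), we obtain $\operatorname{dist}(\phi x,\phi y)\le C'D_n(x,y)$ for some $n$ and $C'$.

Finally, Lemma 4 lets us replace $x,y$ by $\phi x,\phi y$ in the Wasserstein term of (1). Since $d^*\le(1-\gamma)^{-1}$ and the heat kernel is smooth, that term is at most $C''\operatorname{dist}(\phi x,\phi y)$. The first term of (1) is at most $D_n$. ∎

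### A.1 Flat environments

Assume that both environments are flat and have the same stationary behavior. Multiplication by $e^{-V/2}$ transfers everything to Lebesgue $L^2$. It turns $-L$ into $H=-\Delta+W$ and leaves $\mathcal G$ unchanged. By (M2), the distance to an invariant set is invariant, and so is the closure of that set.

**Lemma 6.** *If $u$ is Lipschitz and invariant and $v\in\mathcal C$, then $v(x+2t\nabla u(x))\in\mathcal G$ for every real $t$.*

*Proof.* The operators
$$A_\lambda=e^{-i\lambda u}e^{itH/\lambda}\,v\,e^{-itH/\lambda}e^{i\lambda u}$$
commute with $Q$. We compute their weak limit on each component as $\lambda\to\infty$.

Fix $f\in C_c^\infty$ with unit norm, and put $\psi_s=e^{is\Delta/\lambda}e^{i\lambda u}f$. Then $\|\nabla\psi_s\|=O(\lambda)$. Choose a smooth compactly supported cutoff $0\le\chi\le1$, equal to one on the support of $f$, with $|\nabla\chi|\le\varepsilon$. The function $\chi\psi_s$ solves $i\partial_s\psi=H\psi/\lambda$ up to a source of norm
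$$\lambda^{-1}\big\|2\nabla\chi\cdot\nabla\psi_s+(\Delta\chi-W\chi)\psi_s\big\|=O(\varepsilon)+O_\chi(1/\lambda).$$
Duhamel's formula bounds $\|e^{-itH/\lambda}\psi_0-\chi\psi_t\|$ by the same order. Also $\|(1-\chi)\psi_t\|^2\le1-\|\chi\psi_t\|^2$. As $\varepsilon$ is arbitrary, $\|e^{-itH/\lambda}\psi_0-\psi_t\|\to0$.

The characteristic function of $|\psi_t|^2dx$ is
$$e^{it|\xi|^2/\lambda}\int e^{i\xi\cdot x}\,e^{i\lambda[u(x+2t\xi/\lambda)-u(x)]}f(x+2t\xi/\lambda)\overline{f(x)}\,dx .$$
By dominated convergence, it tends to $\int e^{i\xi\cdot(x+2t\nabla u)}|f|^2dx$. Lévy's continuity theorem now gives
$$\langle A_\lambda f,f\rangle\to\int v(x+2t\nabla u)|f|^2dx .$$
Polarization and uniform boundedness give weak operator convergence, which preserves commutation with $Q$. ∎

**Lemma 7.** *Under (H2), there is an invariant set whose part in each component is a nonempty proper affine subspace.*

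*Proof.* Let $O=\{m_g>0\}\cap\mathcal S^\circ$, with $g$ from (H2). Fix $x_0\in O\cap\mathcal X$, and let $h$ be the distance to its class. That class lies in $\overline O$ by Lemma 2. Hence $h$ is unbounded on $\mathcal X$, and by Lemma 4(i) also on $\mathcal Y$.

Call a set *admissible* if it is nonempty, closed, invariant and convex in each component, and if $h$ is bounded on it. By (M2), all classes in an admissible set meet one fixed ball about $x_0$. Continuous invariant functions therefore attain their maxima on it.

*An admissible set exists.* Define
$$b(x)=\limsup_{T\to\infty}\big(T-\operatorname{dist}(x,\{h\ge T\})\big).$$
This function is invariant and 1-Lipschitz, and (M2) gives $b(x_0)=0$. Each term is a supremum of functions $T-|x-z|$, whose Hessians are bounded below by $-O(1/T)$ on bounded sets. So $b$ is convex.

Suppose that $h(x_j)\to\infty$ with $b(x_j)\le0$. Replacing the points by related ones, assume $|x_j-x_0|=h(x_j)$. A subsequence of the segments from $x_0$ to $x_j$ converges to a ray in $\{b\le0\}$ along which $h(x_0+t\theta)=t$. But then $b(x_0+\theta)\ge1$, a contradiction. Thus $\{b\le0\}$ is admissible.

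*Relative boundaries are invariant.* Let $K$ be admissible. Write $\partial K$ for the union of the relative boundaries of its two parts, and put $u=\operatorname{dist}(\cdot,K)$. By convexity, $\nabla u$ is continuous off $K$.

Apply Lemma 6 with $v=\arctan u$, and multiply the result by $\arctan u$. The product is continuous, so it is invariant. Thus $u(x-s\nabla u(x))$ is invariant off $K$ for every $s$. It follows that
$$Z=\{x\notin K:\ u(x-2u(x)\nabla u(x))<u(x)\}$$
is invariant.

The point $x-2u\nabla u$ is the reflection of $x$ through its nearest point in $K$. It is as far from $K$ as $x$ exactly when $\nabla u(x)$ is perpendicular to the affine hull of that part of $K$. At relative interior points, every normal is perpendicular to this hull. At relative boundary points, some nonzero normal is parallel to it. Hence $\partial K=\overline Z\cap K$, which is invariant.

*Reduction of dimension.* Choose an admissible $K$ that minimizes the sum of the dimensions of its parts. If $\partial K$ is nonempty, it meets both components. The invariant function $\operatorname{dist}(\cdot,\partial K)$ is concave on each part of $K$, so its set of maximizers is admissible. This set has empty interior relative to each part, because moving toward a nearest boundary point decreases the function. That contradicts minimality.

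So both parts of $K$ are affine subspaces. They are proper because $h$ is unbounded on both components. ∎

**Proof of Theorem 3.** Assume first that the stationary behaviors agree. We show that $R$ is the identity on $\mathcal X$. On each component, choose orthogonal coordinates $(y,n)$ in which the subspace of Lemma 7 is $\{y=0\}$. Then $|y|$ is invariant.

Let $\mathcal D$ be the set of symmetric differential operators $D$ with smooth coefficients such that
$$\langle QDf,f'\rangle=\langle Qf,Df'\rangle\qquad(f,f'\in C_c^\infty).$$
This is a real vector space, closed under locally uniform limits of coefficients. It contains $H$. If $D\in\mathcal D$ is essentially self-adjoint, the identity gives $Q\overline D\subset\overline DQ$. So $Q$ commutes with the spectral measure of $\overline D$.

Since $Q$ commutes with $e^{i\lambda|y|^2}$, the space $\mathcal D$ contains
$$e^{-i\lambda|y|^2}He^{i\lambda|y|^2}=H-i\lambda(4y\cdot\nabla_y+2k)+4\lambda^2|y|^2$$
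for every $\lambda$. Here $k$ is the dimension of $y$ on the given component. Hence $\mathcal D$ contains the coefficient of $\lambda$. This coefficient is essentially self-adjoint and generates the unitary dilations in $y$. Therefore $Q$ commutes with these dilations, and
$$-t^{-2}\Delta_y-\Delta_n+W(ty,n)\in\mathcal D\qquad(t>0).$$
Multiplying by $t^2$ and letting $t\to0$ gives $\Delta_y\in\mathcal D$. Consequently $-\Delta_n+W(ty,n)\in\mathcal D$ for all $t\ge0$. Subtracting the case $t=0$ leaves multiplication by
$$W(ty,n)-W(0,n).$$
This operator is essentially self-adjoint, so the function is invariant.

Two related states of $\mathcal X$ with $y\ne0$ thus have equal $|y|$ and define rays with the same profile. By (H1), they coincide. If two distinct states with $y=0$ were related, (M2) would produce distinct related states nearby with $y\neq0$. So $R$ is the identity on $\mathcal X$.

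The proof of Theorem 2 now applies, because it used its symmetry hypotheses only for $R$, and only when the stationary behaviors agree. Taking $\mathcal M_{\mathcal Y}$ to be a copy of $\mathcal M_{\mathcal X}$ shows that behavior separates the states of $\mathcal X$.

It remains to describe $\phi$. Fix a unit vector $e$ and put $\ell=e\cdot\phi$, a 1-Lipschitz function. For every $T$, there are points $y_\pm$ of norm at most $T$ with $\ell(y_\pm)=\ell(0)\pm T$. They are at least $2T$ apart, so $y_\pm=\pm T\theta_T$ for a unit vector $\theta_T$. Thus
$$T-|y-T\theta_T|\le\ell(y)-\ell(0)\le|y+T\theta_T|-T .$$
Letting $T\to\infty$ along a subsequence shows that $\ell$ is affine. After a rigid motion, $\phi$ is therefore an orthogonal projection. Differentiating (4) at $t=0$ gives $\nabla_xV_{\mathcal Y}(x,\eta)=\nabla V_{\mathcal X}(x)$, which is the stated splitting. ∎

## B Genericity

In this section we fix a matching on $\mathcal X$, and "invariant" refers to that matching.

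**Lemma 5.** *Suppose that $q$ is matched only to itself, and that an invariant function $f$ is smooth near $q$. Suppose that, in some normal coordinates at $q$, the quadratic part of $f$ is $\sum_i\lambda_i\xi_i^2$ with distinct $\lambda_i$, and every coefficient of $\xi_i^3$ is nonzero. Then no two distinct states are matched.*

*Proof.* By (M2), distance to $q$ is invariant. Let $x$ be matched to $y$, and let $x'$ lie on a minimizing geodesic from $q$ to $x$. The point $y'$ supplied by (M2) then lies on a minimizing geodesic from $q$ to $y$, at the same distance from $q$ as $x'$. It therefore suffices to prove the claim near $q$, where the matching is preserved by radial contraction.

On $T_q\mathcal X$, write $\xi\approx\eta$ if $\exp(t\xi)$ is matched to $\exp(t\eta)$ for all small $t>0$. This relation satisfies (M2) for the Euclidean metric, up to a factor arbitrarily close to one. So if a polynomial $p$ respects $\approx$, then so does its squared slope $|\nabla p|^2$. By polarization, these polynomials are closed under $(p,p')\mapsto\nabla p\cdot\nabla p'$.

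They include $|\xi|^2$ and each homogeneous Taylor part of $f$. They therefore include $\sum_i\lambda_i^j\xi_i^2$ for every $j$, and hence each $\xi_i^2$. They are then closed under $\xi_i\partial_i$, and a polynomial in this operator isolates $\xi_i^3$ from the cubic part. Thus $\xi\approx\eta$ forces $\xi=\eta$. ∎

**Proof of Proposition 1.** (a) For an open dense set of policies, $f=\pi(1\mid\cdot)$ has a unique nondegenerate maximum that satisfies the jet conditions of Lemma 5. By (M1), this maximum is matched only to itself.

(b) The signed distance $u$ to $\partial E$ is invariant, by (M1) and (M2). Suppose that:

1. $E$ has a unique largest inscribed ball, with center $p$;
2. $\partial E$ has a unique farthest point $q$ from $p$;
3. the principal curvatures at $q$ are distinct, and the graph of $\partial E$ has nonzero pure cubic coefficients in principal coordinates.

Then $p$, and hence $q$, is matched only to itself. Lemma 5 applies to $u+cu^2+u^3$ for a suitable $c$.

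These conditions are dense. Write $E=\{f>0\}$, with $0$ a regular value, and assume after a small perturbation that $E$ is not a ball. Choose a largest inscribed ball $B$. Subtract from $f$ a small nonnegative function that vanishes exactly on $\overline B$. Any other largest ball touched $\partial E$ outside $\overline B$, so it no longer fits. This gives condition 1.

Next choose a farthest boundary point $q$, which lies outside $\overline B$. Subtract a small nonnegative function that vanishes exactly on $\overline B\cup\{q\}$, with a generic positive definite Hessian and generic cubic terms at $q$. This preserves condition 1 and gives conditions 2 and 3.

Finally, for each $j$, consider the regions that admit a matched pair in $\overline B(0,j)$ at distance at least $1/j$. They form a closed set, because subsequential Kuratowski limits of matchings satisfy (M1) and (M2). The asymmetric regions thus form a $G_\delta$ set. ∎

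**Genericity of (H1).** If two distinct rays in $\mathbb R^r$ have the same profile, their derivatives of orders $1,3,\dots,8r-1$ agree at zero. These are $4r$ independent conditions on the jets of $W$ at the starting points. They remain independent when the starting points coincide, since the orders are odd and the directions differ.

The map from jets of $V$ to jets of $W$ is a submersion, because $\Delta$ maps homogeneous polynomials onto those of degree two less. Pairs of rays have only $4r-2$ parameters. By Thom's jet and multijet transversality theorems, (H1) holds for a residual set of potentials in the Whitney $C^\infty$ topology. Integrability of $e^{-V}$ is an open condition in that topology, and normalizing $\mu$ does not change $W$. ∎
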